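# Federated Differential Privacy as an Information Constraint: An Equivalence for Fully Interactive Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax rates under federated differential privacy (FDP) have been derived one problem at a time, often for protocols that use each record only once. We characterise FDP for all Gaussian models and arbitrary interaction. Up to logarithmic factors, a site with $n$ records and privacy level $\epsilon$ is as powerful as a non-private site that reveals $n\epsilon^2$ nats about its sample, provided that $n\epsilon^2$ is at least polylogarithmic. Our main theorem simulates any protocol within this information budget, in total variation, by an FDP protocol that uses twice as many records. The result is dimension-free and depends only polylogarithmically on the number of rounds, although every round may reuse all the data. It therefore transfers estimators, tests and confidence sets, under any pattern of heterogeneity between sites. The proof combines an online privacy wrapper with a bound on the cumulative sensitivity of a low-information conversation.

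## 1 Introduction

Li, Tian, Feng and Yu (2024) formulated federated differential privacy for transfer learning without a trusted server, and showed in several problems that it lies between central and local privacy. In their rate for $d$-dimensional regression, a site with $n$ records has effective sample size
$$n\wedge \frac{n^2\epsilon^2}{d}=n\min\Big\{1,\frac bd\Big\},\qquad b=n\epsilon^2 .$$
The right-hand side is familiar from distributed estimation, where $b$ is the number of bits that a site may send.

We show that this agreement reflects a general equivalence. In Gaussian models, FDP is interchangeable with a limit on the information that the conversation carries about each site's sample. This holds for every parameter space, bounded loss and pattern of interaction.

### 1.1 Federated protocols

Site $k\in\{0\}\cup[K]$ holds a data set $D_k$ of $n_k$ i.i.d. records in $\mathbb R^d$ with law $P_k$. The sites are independent, and $N=\sum_kn_k$. We call $P=(P_0,\dots,P_K)$ *Gaussian* if every $P_k$ is multivariate normal. Means and covariances are unrestricted and may differ between sites. This covers Gaussian sequence models, sparse or dense linear regression with Gaussian design, principal components and graphical models.

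A *protocol of length* $L$ writes bits $Z=(Z_1,\dots,Z_L)$ on a public board. The board determines who speaks next, and the law of the next bit depends on the board and the speaker's data. Private randomness and memory can be integrated out, so this form is general. A public random seed is allowed; we treat it as part of the board and suppress it. Then
$$\mathbb P(Z=z\mid D_0,\dots,D_K)=\prod_k a_k(z\mid D_k),$$
where $a_k$ is the product of the conditional probabilities of the bits written by site $k$. We use the same notation for partial transcripts.

### 1.2 Privacy framework

**Definition 1.** A protocol is $(\epsilon,\delta)$-FDP if, for every site $k$ and every rule by which the other parties choose their bits from the board,
$$\mathbb P(Z\in E\mid D_k)\le e^\epsilon\,\mathbb P(Z\in E\mid D_k')+\delta$$
for all events $E$ and all $D_k,D_k'$ that differ in one record.

No distributional assumption enters this guarantee. The protocols of Li et al. (2024), with discretised messages, form the special case in which each round uses a fresh batch.

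### 1.3 Information cost

Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. We fix
$$M\ge\max\{N,L,1/\epsilon,C_0\},\qquad \ell=\log(M/\delta),$$
where $C_0$ is a large absolute constant. The information density of site $k$ is
$$\iota_k=\log\frac{a_k(Z\mid D_k)}{\int a_k(Z\mid x)\,P_k^{\otimes n_k}(\mathrm dx)} .$$
Its mean is the mutual information between $D_k$ and $Z$.

**Definition 2.** A protocol has *cost* $b=(b_0,\dots,b_K)$ at $P$ if $\mathbb P(\iota_k>b_k)\le M^{-10}$ for every $k$.

This is an average-case condition at a fixed $P$. It charges for information about the sample, and does not charge for information about the population.

### 1.4 Contributions

Table 1 summarises the equivalence. Its first row is our main result.

| Given | Obtained | Data |
|---|---|---|
| Cost $b_k$ with $n_k$ records, $n_k\epsilon^2\gtrsim\ell^6(b_k+\ell)$ | FDP with $2n_k$ records (Theorem 1) | Gaussian |
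| FDP with $n_k$ records | Cost $O(n_k\epsilon^2+\log M)$ (Theorem 2) | Arbitrary |

*Table 1. Conversions between the two constraints. The number of rounds enters only through $\log M$.*

The central difficulty is interaction. Given the earlier messages, a single bit can be as sensitive to the data as the whole conversation. Privatising rounds separately and composing would therefore lose a factor equal to the number of rounds. We prove instead that the squared sensitivities of all rounds *sum* to $\widetilde O(b_k/n_k)$. We also give a wrapper that exploits this bound without knowing the individual sensitivities, and that adds no noise on typical data.

### 1.5 Related work

Rates under FDP are known for many specific problems; see Li et al. (2024), Cai, Chakraborty and Vuursteen (2024), Auddy, Peng and Paul (2026) and, for vertically partitioned data, Auddy, Cai and Chakraborty (2026).

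That privacy limits information is well known. Definition 2 is a form of approximate max-information (Dwork et al., 2015), and Theorem 2 is essentially due to Rogers et al. (2016). Duchi and Rogers (2019) use this direction to import communication lower bounds into local privacy.

In the converse direction, McGregor et al. (2010) turn an $r$-round, $c$-bit two-party protocol for a function of sensitivity one into a private protocol with additional error $O(rc/\epsilon)$. Vadhan (2017, Section 9) asks whether the factor $r$ can be removed, so that privacy and low communication become equivalent. Theorem 1 achieves this, up to logarithms, for Gaussian samples and approximate privacy, with any number of parties. It does not settle the question for worst-case inputs. For a single curator, Bun et al. (2023) relate privacy and max-information with polynomial sample overhead. Cuff and Yu (2016) express privacy through conditional mutual information, maximised over all input laws.

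Our proof borrows several ideas.

- Examining large subsets of the data follows Kohli and Laskowski (2023), Ghazi et al. (2023) and Linder et al. (2025). From the last of these we take monotonisation and averaging over levels.
- An averaging window that grows with the distance to a good set appears in Bohr's proof of the Tietze extension theorem.
- Noisy repetition of bits is from Barak et al. (2013).
- Appendix B adapts the harmonic analysis and martingale method of Klartag and Regev (2011). Rotation invariance is also used for private Gaussian sampling by Zare Moayedi et al. (2026).

### 1.6 Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. A data set $x$ with $m$ records is an $m\times d$ matrix. For $T\subseteq[m]$, $x_T$ consists of the rows in $T$, and $T^c=[m]\setminus T$. The notation $\widetilde O$ hides powers of $\ell$.

## 2 Equivalence of Privacy and Information

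### 2.1 Private simulation

**Theorem 1.** *Let $\Pi$ be a protocol of length $L$, and let $b_0,\dots,b_K\ge0$ satisfy*
$$n_k\epsilon^2\ge C\ell^6(b_k+\ell)\quad\text{for all }k. \tag{1}$$
*There is an $(\epsilon,\delta)$-FDP protocol $\Pi^*$, of length at most $CL\log M$ and using $2n_k$ records at site $k$, with the following property. At every Gaussian $P$ at which $\Pi$ has cost $b$, a fixed function of the transcript of $\Pi^*$ has law within total variation distance $1/M$ of the law of the transcript of $\Pi$.*

The protocol $\Pi^*$ depends only on $\Pi,\epsilon,\delta$ and $M$. It needs no knowledge of the model, and its privacy does not rely on Gaussianity.

### 2.2 Optimality and minimax risk

**Theorem 2.** *If $\delta\le M^{-13}$, every $(\epsilon,\delta)$-FDP protocol has cost $b_k=41n_k\epsilon^2+11\log M$ at every $P$.*

Fix any family of Gaussian $P$ and any loss with values in $[0,1]$, and write $n=(n_0,\dots,n_K)$. Let $\mathcal R_{\rm FDP}(n,L)$ be the minimax risk over $(\epsilon,\delta)$-FDP protocols of length at most $L$. Let $\mathcal R_{\rm info}(n,b,L)$ be the minimax risk over protocols of length at most $L$ that have cost $b$ throughout the family. The two theorems immediately give the following.

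**Corollary 3.** *If $\delta\le M^{-13}$ and $\min_kn_k\epsilon^2\ge C\ell^7$, then*
$$\mathcal R_{\rm info}(n,Cn\epsilon^2,L)\le\mathcal R_{\rm FDP}(n,L),$$
$$\mathcal R_{\rm FDP}(2n,CL\ell)\le\mathcal R_{\rm info}(n,cn\epsilon^2/\ell^6,L)+1/M .$$

Thus, up to these losses, every obstruction to FDP in a Gaussian model follows from the information bound alone.

**Remark 1.** Some restrictions in Theorem 1 are necessary. With $n$ records, one bit distinguishes Bernoulli$(0)$ from Bernoulli$(1/n)$ with constant advantage. By Karwa and Vadhan (2018, Lemma 6.1), a private test on $2n$ records with $\delta\le\epsilon$ has advantage $O(\epsilon)$, however large $n$ is. The theorem therefore cannot be distribution-free. The same argument for $\mathcal N(0,1)$ and $\mathcal N(n^{-1/2},1)$ shows that simulating even one bit requires $n\epsilon^2\gtrsim1$.

## 3 Consequences for Federated Learning

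### 3.1 Communication-limited procedures

**Corollary 4.** *Suppose that site $k$ writes at most $b_k$ bits on every transcript and that (1) holds. Then the conclusion of Theorem 1 holds at every Gaussian $P$.*

Total variation controls level, power and coverage, so this addresses the question of inference raised by Li et al. (2024). If each site sends $q$ numbers in total, of $O(\ell)$ bits each, the procedure has an FDP version once $n_k\epsilon^2\ge C\ell^7q$. The dimension of the records plays no role.

### 3.2 Noise calibrated to sampling error

Suppose that in each of its rounds site $k$ computes a vector $g_t(D_k)$, chosen according to the board. It adds $\mathcal N(0,s_k^2I)$ noise and writes a discretisation of the result.

**Corollary 5.** *Let $n_k\epsilon^2\ge C\ell^7$ and $s_k\ge C\ell^3\Delta_k/(\epsilon\sqrt{n_k})$ for all $k$. The conclusion of Theorem 1 holds at every Gaussian $P$ at which each site has centres $c_t$, depending only on $P$ and the board, such that*
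$$\mathbb P\Big(\sum_t\|g_t(D_k)-c_t\|_2^2>\Delta_k^2\Big)\le M^{-11}.$$

The $g_t$ may be unclipped gradients, Newton steps or entire local fits. Calibrating noise to sampling error is known to give information guarantees (Feldman and Steinke, 2018; Xiao and Devadas, 2023). Corollary 5 upgrades these to worst-case privacy.

For example, well-conditioned least squares has $\Delta_k=\widetilde O(\sqrt{d/n})$. Averaging $K$ noisy fits then adds error $\widetilde O(d/(n\epsilon\sqrt K))$, which is the privacy term in Section 3 of Li et al. (2024).

## 4 The Private Protocol

### 4.1 An online privacy wrapper

This subsection makes no distributional assumption. A site with $m$ records $x$ speaks at most $L$ times. Set
$$R=\Big\lceil\frac{32}\epsilon\log\frac{2(L+1)}\delta\Big\rceil,\qquad \sigma^2=\frac{c\,\epsilon^2}{\log(2R)\log(2/\delta)},$$
and assume $m>32R$. At turn $t$, every $T\subseteq[m]$ with $|T^c|\le32R$ supplies a *proposal* $\mu_t(T)\in[1/4,3/4]$, depending only on $T$, $x_T$ and the board.

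Let $\mathrm{osc}_t(S,j)$ be the diameter of $\{\mu_t(T):T\subseteq S,\ |T^c|\le j\}$, or zero if this set is empty. Call $S$ *$t$-admissible* if
$$\sum_{\tau\le t}\mathrm{osc}_\tau(S,j)^2\le4\sigma^2j^2\quad\text{for all }1\le j\le32R .$$
Let $\rho_t$ be the smallest value of $|S^c|$ over $t$-admissible sets. For $i\le j\le 32R$, define
$$G_t(i,j)=\max_{|S^c|\le i}\ \min_{T\subseteq S,\ |T^c|\le j}\mu_t(T).$$

**Algorithm 1.** Draw $W_0\sim\mathrm{Lap}(4/\epsilon)$. At turn $t$:

1. Draw $W_t\sim\mathrm{Lap}(8/\epsilon)$. If $\rho_t+W_t\ge R/2+W_0$, announce a halt and stop.
2. If $\rho_t\le R+1$, let $F_t$ be the average of $G_t(i,j)$ over integers $i\in[3\rho_t,4\rho_t]$ and $j\in[7\rho_t,8\rho_t]$. Otherwise let $F_t=1/2$.
3. Write a Bernoulli$(F_t)$ bit.

**Proposition 6.** *(i) For any proposals, Algorithm 1 satisfies the inequality in Definition 1.*

*(ii) There is an event of probability at least $1-\delta/2$, determined by the Laplace variables, on which the following holds. Suppose that there are numbers $s_\tau$ with $\sum_{\tau\le t}s_\tau^2\le\sigma^2$ and*
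$$|\mu_\tau(T)-\mu_\tau([m])|\le s_\tau|T^c|\quad\text{for all }T\text{ and all }\tau\le t .$$
*Then the algorithm does not halt by turn $t$, and $F_t=\mu_t([m])$.*

### 4.2 Resampling Gaussian data

Let $\mathcal O_s$ be the group of orthogonal $s\times s$ matrices that fix $\mathbf 1=(1,\dots,1)^\top$. The law of $s$ i.i.d. Gaussian records is invariant under $\mathcal O_s$. For a bounded function $f$ of $n\le s$ records, define
$$f_s(x)=\mathbb E f\big((Ox)_{[n]}\big),\qquad O\text{ Haar distributed on }\mathcal O_s .$$
The next result says that deleting one record changes this average only slightly.

**Proposition 7.** *Let $0\le f\le1$, $s>n$, $B\ge1$ and $f_s(x)\ge e^{-B}$. Put $\psi=f_{s-1}((Ox)_{[s-1]})/f_s(x)$. Then $\mathbb E\psi=1$ and, for $0<t\le1$,*
$$\mathbb E\big[(1+\psi)\mathbb 1\{|\log\psi|>t\}\big]\le6\exp\big(-ct\sqrt{(s-n)/B}\big).$$

### 4.3 Construction of $\Pi^*$

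First replace each bit of $\Pi$ by an odd number, of order $\log M$, of copies, each flipped independently with probability $1/4$. All parties decode by majority and continue from the decoded bit. The resulting protocol $\Pi'$ has length $L'\le CL\log M\le M^2$, and it makes a decoding error with probability at most $M^{-10}$. All its conditional bit probabilities lie in $[1/4,3/4]$.

Fix a site, drop the index $k$, and let $X$ be its $m=2n$ records. Put
$$J=\lceil C_1\ell^7/\epsilon^2\rceil,\qquad\Lambda=e^{22\ell},\qquad\xi=M^{-4}.$$
Let $\nu_T$ be the law of the first $m-J$ rows of $OX_T$, with $O$ Haar on $\mathcal O_{|T|}$. Let $a$ be the site's factor in $\Pi'$, and set $\bar a(z\mid\cdot)=\{a(z\mid\cdot)\}_{m-J}$. At a step $t$ at which the site speaks, define
$$A_t=\bar a(Z_{<t}\mid\cdot),\qquad\pi_t=\bar a((Z_{<t},1)\mid\cdot)/A_t\in[1/4,3/4].$$
The proposal is a winsorised posterior mean:
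$$\mu_t(T)=\frac{\int(A_t\wedge\tau_T)\,\pi_t\,\mathrm d\nu_T}{\int(A_t\wedge\tau_T)\,\mathrm d\nu_T},\qquad\tau_T=\inf\{\tau:\nu_T(A_t>\tau)\le4\xi/\Lambda\}. \tag{2}$$
In $\Pi^*$, each site runs Algorithm 1 on these proposals with parameters $(\epsilon,\delta/M^3,L')$. Halts are signalled by one extra bit per step. The output is the majority decoding, or an arbitrary value if some site halts.

## 5 Conclusion

For Gaussian data with $n_k\epsilon^2$ at least polylogarithmic, fully interactive FDP is equivalent to an information budget of $n_k\epsilon^2$ per site, up to logarithmic factors. The result concerns statistical possibility: $\Pi^*$ is not computationally efficient, and the power of $\ell$ has not been optimised. A characterisation for $n_k\epsilon^2\ll1$ remains open. Gaussianity enters only through the resampling scheme and Proposition 7, so an extension to another family would need only an analogue of these.

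## Appendices

## A Technical Details of Section 4.1

**Proof of Proposition 6.** With probability at least $1-\delta/2$, all the Laplace variables are smaller than $R/4$ in absolute value. On this event the algorithm does not halt while $\rho_t=0$, and it writes no bit when $\rho_t>R$. Under the hypothesis of (ii), $[m]$ is admissible. Hence $\rho_t=0$ and $F_t=G_t(0,0)=\mu_t([m])$, which proves (ii).

For (i), fix $x,x'$ that differ in record $i_0$, and fix any transcript. Primes denote quantities computed from $x'$. Subsets of admissible sets are admissible, and the admissibility of $S$ depends only on $x_S$. Removing $i_0$ therefore shows that $|\rho_t-\rho_t'|\le1$. We claim that
$$\sum_{t:\,\rho_t\le R}(F_t-F_t')^2\le v:=C\sigma^2\log(2R). \tag{3}$$

We use two properties of $G_t$.

(a) If $i<j$, then $G_t'(i,j)\le G_t(i+1,j)$, and symmetrically. Indeed, removing $i_0$ from a maximising $S$ can only increase the inner minimum, and makes it the same for $x$ and $x'$.

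(b) If $|S_0^c|\le i$ and $i+|S_0^c|\le j$, then $G_t(i,j)$ lies in the convex hull of $\{\mu_t(T):T\subseteq S_0,\ |T^c|\le j\}$. Take $S=S_0$ for the lower bound and $T=S\cap S_0$ for the upper bound.

By symmetry, it suffices to sum over the turns with $\rho:=\rho_t\le\rho':=\rho_t'$ and $\rho\le R$.

Suppose that $\rho\ge1$, and let $S_0$ be any set with $|S_0^c|\le2\rho$. By (b), all values of $G_t$ in the two averaging windows lie in one interval of length $\mathrm{osc}_t(S_0,16\rho)$. This remains true if $i$ is shifted by one.

The uniform laws on the two windows are within total variation distance $C/\rho$. Within the window of $\rho'$, property (a) gives
$$G_t(i-1,j)\le G_t'(i,j)\le G_t(i+1,j),$$
and the resulting differences telescope on averaging over $i$. Together these facts give
$$|F_t-F_t'|\le C\,\mathrm{osc}_t(S_0,16\rho)/\rho .$$

Now consider the turns with $\rho\in[u,2u)$, where $u\le R$ is a power of two. Let $S_0$ attain $\rho_t$ at the last of them. Then $|S_0^c|<2u\le2\rho$ at all these turns, so their total contribution is at most
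$$Cu^{-2}\sum_t\mathrm{osc}_t(S_0,32u)^2\le C\sigma^2 .$$

It remains to treat $\rho=0$. If $\rho'=1$, applying (b) to $x'$ with $S_0=[m]\setminus\{i_0\}$ gives $|F_t-F_t'|\le\mathrm{osc}_t([m],8)$. If $\rho'=0$, then $|F_t-F_t'|\le\mathrm{osc}_t([m],1)+\mathrm{osc}_t'([m],1)$. By admissibility of $[m]$, these turns contribute at most $C\sigma^2$. This proves (3).

Fix the rule of the other parties. The probability of a transcript is the product of the probability of its halting pattern and the Bernoulli probabilities. Step 1 is the AboveThreshold algorithm, which is $\epsilon/2$-differentially private for queries of sensitivity one (Dwork and Roth, 2014, Theorem 3.23). The halting pattern therefore contributes at most $\epsilon/2$ to the log-likelihood ratio between $x$ and $x'$.

Each bit contributes at most $4|F_t-F_t'|$ in absolute value, with conditional mean at most $6(F_t-F_t')^2$ under $x$. By (3) and the Azuma–Hoeffding inequality with predictable ranges, the bits with $\rho_t\le R$ contribute at most
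$$6v+\sqrt{32v\log(2/\delta)}\le\epsilon/2,$$
except with probability $\delta/2$. Other bits are written with probability at most $\delta/2$. The log-likelihood ratio thus exceeds $\epsilon$ with probability at most $\delta$, which gives (i). ∎

## B Technical Details of Section 4.2

### B.1 An estimate on the sphere

Let $\omega$ be the uniform probability measure on the unit sphere of $\mathbb R^p$. Let $T_a\varphi(u)$ be the average of $\varphi$ over the unit vectors $v$ with $\langle u,v\rangle=a$.

**Lemma 8.** *Let $\varphi\le e^\kappa$ be a probability density with respect to $\omega$. Suppose that $\kappa\ge1$, $a^2\le1/p$, $q\ge2$ and $q\kappa\le cp$. Put $\Delta=T_a\varphi-1$ and $\theta=a^2\kappa+\kappa^2/p^2$. Then*
$$\int\Delta^2(1+2|\Delta|)^q\,\mathrm d\omega\le C\theta e^{Cq^2\theta}.$$

*Proof.* We use two classical facts about a spherical harmonic $H$ of degree $l$.

- For $r\ge2$, $\|H\|_r\le(r-1)^{l/2}\|H\|_2$ (Beckner, 1992).
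- $T_aH=e_lH$, where $e_l=\mathbb E(a+\mathrm i\sqrt{1-a^2}\,U)^l$ and $U$ is one coordinate of a uniform unit vector in $\mathbb R^{p-1}$. These are the Funk–Hecke and Laplace formulae (Atkinson and Han, 2012, Chapter 2).

Thus $e_1=a$ and
$$|e_l|\le\bar e_l:=\mathbb E\{a^2+(1-a^2)U^2\}^{l/2}\le(Cl/p)^{l/2},$$
where $\bar e_l$ is non-increasing in $l$.

The degree-$l$ component of $\varphi$ satisfies $\|\varphi_l\|_2^2=\int\varphi\varphi_l\le e^{\kappa/r}r^{l/2}\|\varphi_l\|_2$, by Hölder's inequality. Taking $r=2(\kappa\vee l)/l$ gives
$$\|\varphi_l\|_2\le\{2e(\kappa\vee l)/l\}^{l/2}.$$

Let $g\le e^w$ be another density, with $1\le w\le c_0p$; we may assume that $\kappa\le c_0p$. Expand $\int g\Delta=\sum_{l\ge1}e_l\langle g_l,\varphi_l\rangle$. The first term is at most $C|a|\sqrt{\kappa w}$ in absolute value. The $l$-th is at most
$$\Big\{\frac{C(\kappa\vee l)(w\vee l)}{pl}\Big\}^{l/2}\le\Big(\frac{C\kappa w}{pl}\Big)^{l/2}+\Big\{\frac{C(\kappa\vee w\vee l)}p\Big\}^{l/2}.$$

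Since $\sum_{l\ge2}(y/l)^{l/2}\le3ye^y$, the first summands total at most $3ye^y$ with $y=C\kappa w/p$. Choose $l_0=\lfloor c'p\rfloor$ so that the last bracket is at most $1/4$ for $l\le l_0$. The second summands, over $2\le l\le l_0$, then total at most $C\kappa w/p$. The degrees above $l_0$ contribute at most
$$\bar e_{l_0}\|g\|_2\|\varphi\|_2\le2^{-l_0}e^{c_0p}\le C/p,$$
provided that $c_0$ is small. After enlarging $C$,
$$\Big|\int g\Delta\Big|\le\chi(w):=C|a|\sqrt{\kappa w}+ye^y,\qquad y=C\kappa w/p .$$

Taking $g$ to be the normalised indicator of $\{\pm\Delta>\chi(w)\}$ shows that $\omega(|\Delta|>\chi(w))\le2e^{-w}$. Also $|\Delta|\le e^\kappa$ everywhere. Now let $w-1$ be standard exponential. Then $|\Delta|$ is stochastically dominated by a variable that is at most $\chi(w)$ when $w\le c_0p$, and at most $e^\kappa$ otherwise. The second case contributes at most
$$e^{2\kappa}(3e^\kappa)^qe^{1-c_0p}\le C/p^2 .$$
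In the first case,
$$\chi^2(1+2\chi)^q\le C\theta w^2\exp\{2Cq|a|\sqrt{\kappa w}+(3q+2)y\}\le C\theta w^2e^{w/2+Cq^2\theta},$$
by the AM–GM inequality and $q\kappa\le cp$. Integrating over $w$ completes the proof. ∎

### B.2 Proof of Proposition 7

Put $h=s-n$, $\zeta=\sqrt{B/h}$ and $\kappa=c_2t/\zeta$, for a small constant $c_2$. If $\kappa<1$, the bound $6e^{-\kappa}$ exceeds $2$ and holds trivially. We therefore assume that $\kappa\ge1$.

*Geometry.* Let $O_1,\dots,O_s$ be the rows of $O$, and let $u_1,\dots,u_{n-1}$ be fixed orthonormal contrasts of $O_1,\dots,O_n$. Define $u_n$ and $v$ by
$$\frac{O_1+\dots+O_n}{\sqrt n}=\frac{\sqrt n}s\mathbf 1+\sqrt{1-\frac ns}\,u_n,\qquad O_s=\frac1s\mathbf 1+\sqrt{1-\frac1s}\,v .$$
These are unit vectors in $\mathbf 1^\perp$, and the $u_i$ are orthonormal. Moreover $v\perp u_i$ for $i<n$, and
$$\langle v,u_n\rangle=a:=-\sqrt{n/\{(s-1)h\}},\qquad a^2\le1/h .$$

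The law of $(u_1,\dots,u_n,v)$ is rotation invariant, so it can be generated sequentially. Let $\mathbb S_0$ be the unit sphere of $\mathbf 1^\perp$, with uniform measure $\omega$. Draw $u_i$ uniformly from $\mathbb S_{i-1}$, and set $\mathbb S_i=\{y\in\mathbb S_{i-1}:\langle y,u_i\rangle=a_i\}$, where $a_n=a$ and $a_i=0$ for $i<n$. Finally draw $v$ uniformly from $\mathbb S_n$. The sphere $\mathbb S_{i-1}$ spans a space of dimension $s-i\ge h$.

The variable $W=f((Ox)_{[n]})/f_s(x)$ is a function of $(u_1,\dots,u_n)$. It satisfies $0\le W\le e^B$, $\mathbb EW=1$ and $\psi=\mathbb E[W\mid v]$.

*A martingale.* Take $A\subseteq\mathbb S_0$ with $\omega(A)\ge e^{-\kappa}$, and put $\varphi=\{1+\mathbb 1_A/\omega(A)\}/2$. Let $Y_i\ge1/2$ be the average of $\varphi$ over $\mathbb S_i$. Then $Y_0=1$ and $Y_i=Y_{i-1}(1+\Delta_i)$. Here $\Delta_i$ has conditional mean zero and is the variable of Lemma 8 for the density $\varphi/Y_{i-1}\le e^{2\kappa}$ on $\mathbb S_{i-1}$.

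Let $q=\sqrt{Bh}/\kappa$ and $\Psi(y)=y^q+y^{-q}$. For small $c_2$ we have $q\ge2$ and $2\kappa q\le ch$, so Lemma 8 applies at every step. Furthermore,
$$\Psi(Y_i)\le\Psi(Y_{i-1})+\Psi'(Y_{i-1})Y_{i-1}\Delta_i+5q^2\Delta_i^2(1+2|\Delta_i|)^q\,\Psi(Y_{i-1}).$$
This follows from Taylor's theorem, except for the term $y^{-q}$ when $\Delta_i<-1/2$. In that case it follows from $Y_i^{-q}\le2^q$.

Taking expectations, and using $\sum_{i\le n}(s-i)^{-2}\le2/h$, we obtain
$$\mathbb E\Psi(Y_n)\le2e^{Cq^2\kappa^2/h}=2e^{CB}.$$
Jensen's inequality now gives $\Psi(\mathbb E[WY_n])\le\mathbb E[W\Psi(Y_n)]\le2e^{(C+1)B}$. Hence $|\log\mathbb E[WY_n]|\le CB/q=C\kappa\zeta$. Since $\mathbb E[WY_n]=\int\varphi\psi\,\mathrm d\omega$, for small $c_2$ we conclude that
$$\Big|\frac1{\omega(A)}\int_A\psi\,\mathrm d\omega-1\Big|\le\frac t2\quad\text{whenever }\omega(A)\ge e^{-\kappa}. \tag{4}$$

*Conclusion.* By (4), each of the sets $\{\pm(\psi-1)>t/2\}$ has measure less than $e^{-\kappa}$. Their union contains $\{|\log\psi|>t\}$ and lies in a set $A$ of measure exactly $2e^{-\kappa}$. Applying (4) to this set gives $\int_A(1+\psi)\,\mathrm d\omega\le5e^{-\kappa}$. ∎

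### B.3 Deleting several records

**Lemma 9.** *Let $f\in[0,1]$ be a function of $m-J$ records with $f_m(x)\ge e^{1-B}$. Suppose that $D\le J/2$ and $\alpha D\le1$, and put $\lambda=c\sqrt{J/B}$. Let $X=Ox$ with $O$ Haar on $\mathcal O_m$. Then*
$$\big|\log\{f_{|T|}(X_T)/f_m(x)\}\big|\le\alpha|T^c|\quad\text{for all }|T^c|\le D,$$
*except with probability $\sum_{j=1}^Dm^j\{(7e^{-\lambda\alpha/2})^j+6je^{-\lambda}\}$.*

*Proof.* Permutations belong to $\mathcal O_m$. By a union bound, it therefore suffices to consider $T=[m-j]$.

Reveal the rows of $O$ starting from the last. Given the rows beyond $s$, the matrix $X_{[s]}$ is uniform on its $\mathcal O_s$-orbit. Write $f_s=f_s(X_{[s]})$. Let $E_s=|\log(f_{s-1}/f_s)|$ if $f_s\ge e^{-B}$, and $E_s=0$ otherwise.

By Proposition 7, the conditional tail of $E_s$ is at most $6e^{-\lambda t}$ for $t\le1$. The conditional mean of $e^{\lambda(E_s\wedge1)/2}$ is therefore at most $7$. So $\sum_sE_s\le\alpha j$, except with probability $(7e^{-\lambda\alpha/2})^j+6je^{-\lambda}$. On this event, induction shows that $f_s$ stays at least $e^{-B}$, and the bound follows. ∎

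## C Technical Details of Section 2

### C.1 An auxiliary result

**Lemma 10.** *Suppose that, for some law $Q$ of transcripts and all events $E$,*
$$\mathbb P((D_k,Z)\in E)\le e^b(P_k^{\otimes n_k}\otimes Q)(E)+\eta. \tag{5}$$
*Then $\mathbb P(\iota_k>b+2u)\le\eta+2e^{-u}$ for all $u>0$.*

*Proof.* Write $p(z\mid x)$ and $p(z)$ for the conditional and marginal probabilities of a transcript, so that $\iota_k=\log\{p(Z\mid D_k)/p(Z)\}$. By (5), the event $p(Z\mid D_k)>e^{b+u}Q(Z)$ has probability at most $e^{-u}+\eta$. The event $Q(Z)>e^up(Z)$ has probability at most $e^{-u}$. ∎

Conversely, $\mathbb P(\iota_k>b)\le\eta$ implies (5) with $Q$ the law of $Z$. Property (5) is preserved by randomised post-processing of $Z$.

### C.2 Proof of Theorem 1

Privacy follows from Proposition 6(i). The parameters of Algorithm 1 satisfy $R\le C\ell/\epsilon$ and $\sigma^2\ge c\epsilon^2/\ell^2$. Put $\alpha=c_1\epsilon/\ell^2$. We choose $c_1$ small, then $C_1$ large, and finally the constant in (1) large. In particular, $64R\le J\le n/2$ and $32R\alpha\le1/2$.

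Consider the following *ideal run*. Each site draws $Y\sim\nu:=\nu_{[m]}$, applies a Haar element of $\mathcal O_{m-J}$ to it, and plays $\Pi'$ on the first $n$ rows. By rotation invariance, the transcript has the same law as that of $\Pi'$.

Given $X$ and $Z_{<t}$, the density of $Y$ with respect to $\nu$ is
$$r_t=\bar a(Z_{<t}\mid\cdot)\Big/\int\bar a(Z_{<t}\mid\cdot)\,\mathrm d\nu .$$
When the site speaks, it writes $1$ with conditional probability $\mu_t^*=\int r_t\pi_t\,\mathrm d\nu$. Steps 1–5 concern the ideal run.

**Step 1: the cost of $\Pi'$.** The transcript of $\Pi'$ can be coupled with a noisy encoding of the transcript of $\Pi$, so that they agree unless a decoding error occurs. Hence (5) holds with $\eta=2M^{-10}$. By Lemma 10, the information density $\iota$ of $\Pi'$ satisfies
$$\mathbb P(\iota>b')\le4M^{-10},\qquad b'=b+20\log M .$$

**Step 2: little is learnt about $Y$ given $X$.** We claim that
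$$\mathbb P\{r_{L'+1}(Y)>e^{12\ell}\}\le CM^{-10}. \tag{6}$$
The event depends on $X$ only through its orbit. In this step we may therefore take $Y=X_{[m-J]}$ and let the site play $\Pi'$ on $X_{[n]}$.

Fix a transcript $z$, let $a_*=\mathbb Ea(z\mid X_{[n]})$, and put
$$f=\frac{a(z\mid\cdot)}{e^{b'}a_*}\,\mathbb 1\{a(z\mid\cdot)\le e^{b'}a_*\}.$$
Then $\mathbb Ef\le e^{-b'}$ and, for every event $E$,
$$\mathbb P(\iota\le b',\,X\in E\mid Z=z)=e^{b'}\,\mathbb E[f(X_{[n]})\mathbb 1\{X\in E\}]. \tag{7}$$
Let $\mathcal F_s$ be generated by the orbit of $X_{[s]}$ and the remaining rows. As $s$ decreases, $f_s=f_s(X_{[s]})=\mathbb E[f(X_{[n]})\mid\mathcal F_s]$ is a martingale.

Put $\psi_s=f_{s-1}/f_s$, $B=b'+10\log M$ and $\lambda_1=c\sqrt{n/B}$. By (1), $\lambda_1^2$ is at least a large multiple of $\ell^6/\epsilon^2$. Let
$$\mathcal G=\{f_s\ge e^{-B}\text{ and }|\log\psi_s|\le1\text{ for all }m-J<s\le m\}.$$
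By optional stopping and Proposition 7, the measure (7) gives $\mathcal G^c$ mass at most
$$e^{b'-B}+6Je^{-\lambda_1}\le2M^{-10}.$$

On $\{f_s\ge e^{-B}\}$, the identity $\psi^2=(\psi-1)^2+2\psi-1$ and Proposition 7 give
$$\mathbb E[\psi_s^2\mathbb 1\{|\log\psi_s|\le1\}\mid\mathcal F_s]\le1+C/\lambda_1^2 .$$
The integral of $(f_{m-J}/f_m)\mathbb 1_{\mathcal G}$ against the measure (7) is therefore
$$e^{b'}\,\mathbb E\Big[f_m\mathbb 1_{\mathcal G}\prod_s\psi_s^2\Big]\le e^{CJ/\lambda_1^2}\le e^\ell .$$
By Markov's inequality and averaging over $z$, we have $f_{m-J}/f_m\le e^{11\ell}$ except with probability $CM^{-10}$.

It remains to remove the truncation. Write $a_s=\{a(Z\mid\cdot)\}_s(X_{[s]})$, so that $r_{L'+1}(Y)=a_{m-J}/a_m$. We always have $a_m\ge e^{b'}a_*f_m$. Also
$$e^{b'}a_*f_{m-J}/a_{m-J}=\mathbb P(\iota\le b'\mid\mathcal F_{m-J},Z),$$
which is at least $1/2$ except with probability $8M^{-10}$. This proves (6).

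**Step 3: the posterior has light tails.** The sequence $1/r_t(Y)$ is a martingale given $(X,Y)$, so $\mathbb E[r_t(Y)/r_{L'+1}(Y)]=1$. With (6), this gives
$$\mathbb E\int_{r_t>\Lambda}r_t\,\mathrm d\nu=\mathbb P\{r_t(Y)>\Lambda\}\le CM^{-10}.$$
There are at most $M$ sites and $M^2$ steps. Hence, except with probability $CM^{-3}$,
$$\int_{r_t>\Lambda}r_t\,\mathrm d\nu\le\xi\quad\text{at all sites and steps.} \tag{8}$$

**Step 4: posterior variances are summable.** At the site's turns put
$$V_t=\int_{r_t\le\Lambda}r_t(\pi_t-\mu_t^*)^2\,\mathrm d\nu\le1,$$
and put $V_t=0$ at other steps. Let $\Phi(r)=r\log r$ on $[0,3\Lambda]$, continued along its tangent beyond that point. Then $H_t=\int\Phi(r_t)\,\mathrm d\nu$ lies in $[0,24\ell]$.

Given $X$, the sequence $r_t(y)$ is a martingale for each fixed $y$, and $r_{t+1}\le3r_t$. Suppose that the site speaks and that $r_t(y)\le\Lambda$. The expected increment of $\Phi(r_t(y))$ is then $r_t(y)$ times the Kullback–Leibler divergence between Bernoulli$(\pi_t(y))$ and Bernoulli$(\mu_t^*)$. In all other cases it is non-negative, by convexity. Pinsker's inequality gives
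$$\mathbb E[H_{t+1}-H_t\mid X,Z_{<t}]\ge2V_t .$$

From any history, the expected sum of the remaining $V_t$ is therefore at most $12\ell$. Applying Markov's inequality at successive stopping times gives $\mathbb P\{\sum_tV_t>i(24\ell+1)\}\le2^{-i}$. So, except with probability $M^{-2}$,
$$\sum_tV_t\le C\ell^2\quad\text{at every site.} \tag{9}$$

**Step 5: posterior variance controls sensitivity.** Fix a turn at which (8) holds, and omit $t$. Consider the functions
$$g^0=\mathbb 1\{r>\Lambda\}+\xi/\Lambda,\qquad g^1=r\mathbb 1\{r\le\Lambda\},\qquad g^\pm=g^1(\pi-\mu^*)_\pm+\xi .$$
For each of them, the ratio of the supremum to the $\nu$-mean is at most $2\Lambda/\xi\le e^{27\ell}$.

These functions are determined by the board and the orbit of $X$. Given those, $X$ is uniform on its orbit, because the ideal run uses $X$ only through $\nu$. Lemma 9 therefore applies to each function after rescaling, with $D=32R$ and $B=28\ell$. Here $\lambda\ge c\sqrt{C_1}\,\ell^3/\epsilon$, so the failure probability is at most $M^{-5}$ for large $C_1$.

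A union bound shows that, except with probability $4M^{-3}$, at all such turns and for each of the four functions $g$,
$$\Big|\log\frac{\int g\,\mathrm d\nu_T}{\int g\,\mathrm d\nu}\Big|\le\alpha|T^c|\le\frac12\quad\text{for all }|T^c|\le32R. \tag{10}$$

The proposal (2) is unchanged by rescaling $A_t$, so we may replace $A_t$ by $r$. By (8), and (10) for $g^0$, we have $\nu_T(r>\Lambda)\le4\xi/\Lambda$. Hence $\tau_T\le\Lambda$. The functions $r\wedge\tau_T$ and $g^1$ take values in $[0,\Lambda]$ and agree on $\{r\le\tau_T\}$, so
$$\int|r\wedge\tau_T-g^1|\,\mathrm d\nu_T\le4\xi .$$
By (10) for $g^1$, the denominator in (2) is at least $1/4$.

Next, (8) gives $|\int(g^+-g^-)\,\mathrm d\nu|\le\xi$. The Cauchy–Schwarz inequality gives $\int(g^++g^-)\,\mathrm d\nu\le\sqrt V+2\xi$. Applying (10) to $g^\pm$, we obtain
$$\Big|\int(r\wedge\tau_T)(\pi-\mu^*)\,\mathrm d\nu_T\Big|\le5\xi+2\alpha|T^c|(\sqrt V+2\xi).$$
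Consequently,
$$|\mu_t(T)-\mu_t^*|\le8\alpha|T^c|\sqrt{V_t}+28\xi. \tag{11}$$

**Step 6: coupling.** Suppose that (8), (9) and (10) hold, and put $s_t=8\alpha\sqrt{V_t}+56\xi$. By (11), $|\mu_t(T)-\mu_t([m])|\le s_t|T^c|$. By (9),
$$\sum_ts_t^2\le Cc_1^2\epsilon^2/\ell^2+CM^{-6}\le\sigma^2,$$
where we used $\epsilon^2/\ell^2\ge1/M$, a consequence of (1). The hypothesis of Proposition 6(ii) thus holds along the ideal transcript.

Run $\Pi^*$ on the same data, coupling its bits maximally with those of the ideal run. Exclude the exceptional events of Proposition 6(ii), whose total probability is at most $M^{-2}$. As long as the boards agree and the bounds above hold, no site halts. The next bits then differ with probability $|\mu_t([m])-\mu_t^*|\le28\xi$.

The transcripts therefore differ with probability at most $CM^{-2}+28L'\xi\le CM^{-2}$. Adding the probability of a decoding error gives a total of at most $1/M$. ∎

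### C.3 Proof of Theorem 2

Fix a site with records $X_1,\dots,X_n$ of law $P$. After averaging over the other sites, $Z$ is an $(\epsilon,\delta)$-private function of these records.

Let $Q_i$ be the law of $(Z,X_1,\dots,X_i)$, and let $Q_i'=Q_{i-1}\otimes P$. Put $r_i=\mathrm dQ_i/\mathrm dQ_i'$, so that $\iota=\sum_i\log r_i$. Replacing $X_i$ in the input by an independent copy turns $Q_i$ into $Q_i'$. These two laws thus satisfy the privacy inequality in both directions.

Applying that inequality to $\{r_i>e^{2\epsilon}\}$ and to $\{r_i<e^{-2\epsilon}\}$ shows that $E_i=\{|\log r_i|\le2\epsilon\}$ has probability at least $1-4\delta/\epsilon$ under both laws. Let $\eta_i=Q_i'(E_i^c\mid Z,X_{<i})$, so that $\mathbb E\eta_i\le4\delta/\epsilon$. Using $r^2=(r-1)^2+2r-1$, we find
$$\mathbb E[r_i\mathbb 1_{E_i}\mid Z,X_{<i}]=\int r_i^2\mathbb 1_{E_i}\,\mathrm dP\le1+41\epsilon^2+\eta_i .$$
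Hence $\prod_ir_i\mathbb 1_{E_i}e^{-41\epsilon^2-\eta_i}$ has mean at most one.

Except with probability $8n\delta/\epsilon$, all the $E_i$ occur and $\sum_i\eta_i\le1$. Markov's inequality gives
$$\mathbb P(\iota>41n\epsilon^2+1+u)\le e^{-u}+8n\delta/\epsilon .$$
Taking $u=\log(2M^{10})$ completes the proof. ∎

## D Technical Details of Section 3

**Proof of Corollary 4.** Let $Q$ be the law of the transcript when site $k$ writes fair coins instead of its bits. Then (5) holds with $e^b=2^{b_k}$ and $\eta=0$. Lemma 10 gives cost at most $b_k+22\log M$, and Theorem 1 applies. ∎

**Proof of Corollary 5.** Let $Q$ be the law of the transcript when site $k$ uses $c_t$ in place of $g_t(D_k)$. In that experiment the transcript is independent of $D_k$. Put $u_t=(g_t(D_k)-c_t)/s_k$, and let $W_t$ be the standardised noise vectors. Before discretisation, the log-likelihood ratio between the two experiments is
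$$\sum_t\langle u_t,W_t\rangle+\tfrac12\sum_t\|u_t\|_2^2 .$$
The variable $\exp(\sum_t\langle u_t,W_t\rangle-\frac12\sum_t\|u_t\|_2^2)$ has mean one. The log-likelihood ratio is therefore at most $\Delta_k^2/s_k^2+11\log M$, except with probability $2M^{-11}$. This gives (5). Lemma 10 yields cost $\Delta_k^2/s_k^2+33\log M$, which satisfies (1). ∎
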